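\documentclass[letterpaper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb,tikz,url}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\title{Forcing the optimal number of queries\\ for learning graph partitions is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership query reports whether two vertices of a hidden graph lie in a common component.
Liu and Mukherjee proved that exactly $(k-1)n-\binom k2$ such queries are needed to learn the $k$ components of an $n$-vertex graph.
They could force only about half as many in polynomial time, and asked what effect a limit on the adversary's resources has on their theorem.
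We prove that a polynomial-time adversary attaining the exact bound exists if and only if $\mathsf{P}=\mathsf{NP}$.
In fact, for every $\eps>0$ it is NP-hard to force more than $(k-k^{1-\eps})n$ queries.
If one-way functions exist, then a single efficient algorithm stays within this number against all efficient adversaries.
In the other direction, we give a randomized polynomial-time adversary that improves the factor $\frac12$ to $\frac12+\frac1{2e^2}\approx0.568$.
\end{abstract}

\section{Introduction}

\subsection{Background and Applications}

Let $V$ be the vertex set of a hidden graph with $n$ vertices and $k$ components.
The \emph{membership query} $\alpha(u,v)$ asks whether $u$ and $v$ lie in the same component, and the task is to learn the partition of $V$ into components.
The same task arises in clustering and in entity resolution, where a query is a comparison of two items by a human annotator.
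Reyzin and Srivastava~\cite{RS} solve it by keeping one representative of each component found so far and comparing every new vertex with the representatives in turn.
We call this the \emph{representative algorithm}.

Liu and Mukherjee~\cite{LM} showed that this algorithm is exactly optimal.
The worst-case number of queries is $(k-1)n-\binom k2$ when $k<n$ is known, and $kn-\binom{k+1}2$ when $k$ is unknown.
The game had been studied earlier, with colored balls, by Dvo\v{r}\'ak, Jel\'inek, Kr\'al', Kyn\v{c}l and Saks~\cite{DJKKS}, whose results include optimal strategies for three colors.
Devanny, Goodrich and Jetviroj~\cite{DGJ} studied it under the name equivalence class sorting.
Later work treats faulty answers~\cite{DMT}, randomized algorithms~\cite{BG} and limited adaptivity~\cite{BMS,CDS}.

The exact lower bounds come from an adversary that answers ``no'' whenever it can do so consistently.
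To run it, one has to decide whether a graph is $k$-colorable.
Liu and Mukherjee therefore also gave an adversary that runs in $\poly(n,k)$ time and forces $\frac12(n-k)(k-1)$ queries.
In a remark following their main proof, they asked how the theorem changes when the resources of the adversary are limited.
The question matters whenever a lower bound is to be put to use, for example to produce a bad input for a given program by interacting with it.
For sorting under partial information, Kahn and Kim~\cite{KK} gave a polynomial-time adversary that is optimal up to a constant factor.
For partitions, we know of no earlier improvement of the factor $\frac12$, and of no earlier result excluding an efficient adversary that is exactly optimal.

The NP-hardness of coloring does not by itself exclude such an adversary.
The game starts from the empty graph, and the adversary can avoid a hard coloring instance by answering ``yes'' while it is being built.
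Moreover, an algorithm that builds a hard instance will typically waste many queries, after which the adversary can afford to play imperfectly.
A hardness proof needs an algorithm that poses a hard instance, wastes almost nothing in doing so, and profits from every way of avoiding it.
We construct such an algorithm.

\subsection{Our Results}

A \emph{$k$-adversary} is given $n$ and $k$ and answers membership queries one at a time.
Its answers must always be consistent with some partition of $V$ into at most $k$ components.
It is \emph{efficient} if its running time is polynomial in $n$ and the number of queries.
It \emph{forces} $T$ queries if every algorithm that always learns the partition correctly makes at least $T$ queries against it.

In Theorems~\ref{thm:np}, \ref{thm:eth} and \ref{thm:owf} we fix $\eps>0$ and a function $k=k(n)$, computable in $\poly(n)$ time, with $n^{\eps}\le k\le n^{1-\eps}$ for all large $n$.

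\subsubsection{Limits of efficient adversaries}

Our main theorem says that an efficient adversary must give up almost a linear number of queries, in terms of $k$, for every vertex.

\begin{thm}\label{thm:np}
If an efficient deterministic $k$-adversary forces more than $(k-k^{1-\eps})n$ queries for all large $n$, then $\mathsf{P}=\mathsf{NP}$.
If an efficient randomized $k$-adversary does so with probability at least $1/\poly(n)$, then $\mathsf{RP}=\mathsf{NP}$.
\end{thm}

\begin{rmk}
The algorithms in our proof use $k$ only to choose their parameters, and they are correct whatever the number of components is.
Hence Theorem~\ref{thm:np} applies to both lower bounds of~\cite{LM}.
If $\mathsf{P}=\mathsf{NP}$, the adversaries of~\cite{LM} can be run in polynomial time.
So each of the two exact bounds is attained by an efficient deterministic adversary \emph{if and only if} $\mathsf{P}=\mathsf{NP}$.
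\end{rmk}

Under the Exponential Time Hypothesis (ETH), the loss is within a polylogarithmic factor of the whole bound.

\begin{thm}\label{thm:eth}
Assuming ETH, no efficient deterministic $k$-adversary forces more than $\bigl(1-(\log_2 n)^{-5}\bigr)kn$ queries for all large $n$.
\end{thm}

\subsubsection{One algorithm against all efficient adversaries}

Randomness does not help an algorithm against the adversary of~\cite{LM}, which forces the exact bound on every run.
Against efficient adversaries it does help, because the algorithm can generate a hard instance together with its solution.

\begin{thm}\label{thm:owf}
If one-way functions exist, then there is a randomized polynomial-time algorithm that always learns the partition and that, against every efficient randomized $k$-adversary, makes at most $(k-k^{1-\eps})n$ queries with probability $1-n^{-\omega(1)}$.
\end{thm}

Cryptography has been used to separate efficient from unbounded opponents in other settings, such as adaptive data analysis~\cite{HU} and robust classification~\cite{GJMM}.

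\subsubsection{Beyond one half}

An adversary that fixes a random partition in advance cannot improve the factor $\frac12$ in expectation.
Indeed, trying the representatives in random order takes at most $(k+1)n/2$ queries in expectation on every input~\cite{DMT}.
We show that an efficient adversary that is both random and adaptive can do better.

\begin{thm}\label{thm:positive}
There is an efficient randomized $k$-adversary that, as $k\to\infty$ and $n-k\to\infty$, forces
\[
\Bigl(\frac12+\frac1{2e^2}-o(1)\Bigr)k(n-k)
\]
queries with probability $1-o(1)$.
This holds even if the algorithm knows that there are exactly $k$ components.
\end{thm}

Section~\ref{sec:hard} contains the reduction and the proofs of Theorems~\ref{thm:np}, \ref{thm:eth} and \ref{thm:owf}.
Theorem~\ref{thm:positive} is proved in Section~\ref{sec:positive}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Satisfiability and the membership query}\label{sec:hard}

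Call a CNF formula \emph{restricted} if every clause has one, two or three literals, and every variable occurs at most twice positively and at most once negatively.
Its \emph{size} is the number of clauses plus twice the number of variables.
All three hardness results follow from one unconditional statement.

\begin{thm}\label{thm:reduction}
Let $\varphi$ be a restricted formula of size $N\ge1$, and suppose that $\min\{k,n/k\}\ge10^7N^5$.
There is a query procedure, the \emph{opening}, which is given $\varphi$, $n$ and $k$, runs in $\poly(n)$ time, and ends by declaring whether the answers it received are \emph{revealing}.
There is a second procedure, the \emph{endgame}, which is also given a satisfying assignment of $\varphi$ and finishes learning the partition in $\poly(n)$ time.
The following hold against every $k$-adversary.
\begin{itemize}
\item[(i)] If the answers are revealing, then $\varphi$ is satisfiable. A satisfying assignment can be computed in $\poly(n)$ time from any partition into at most $k$ components that is consistent with the answers.
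\item[(ii)] If the answers are not revealing and $\varphi$ is satisfiable, then the opening and the endgame together make at most $(1-10^{-6}N^{-4})kn$ queries.
\end{itemize}
\end{thm}

We refer to the components as \emph{colors}.
The opening sets up two sets $S$ and $Q$ of about $s$ colors each.
Every color in $S$ chooses a truth assignment, and every color in $Q$ chooses a literal from each clause.
A color in both sets has to make compatible choices, and so has to satisfy $\varphi$.
An adversary that keeps $S$ and $Q$ nearly disjoint gives away about $s^2$ queries.

This gain is much smaller than the number of queries spent on the setup.
Almost every one of those queries must therefore be paid back by a later query that can be omitted.
The satisfying assignment tells the endgame how to order its queries so that this happens.

\subsection{Preliminaries}

\subsubsection{Formulas and selections}

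We use the following standard reduction; see Tovey~\cite{Tovey}.

\begin{fact}\label{fact:sat}
A 3-CNF formula with $r$ clauses can be converted in polynomial time into a restricted formula of size $O(r)$, in such a way that satisfying assignments of either formula can be converted in polynomial time into satisfying assignments of the other.
\end{fact}
\begin{proof}
Replace a variable with $t\ge2$ occurrences by copies $x_1,\ldots,x_t$, one per occurrence, and add the clauses $\neg x_i\vee x_{i+1}$ with indices modulo $t$.
Then negate every copy that occurs twice negatively.
\end{proof}

With a restricted formula of size $N$ we associate $N$ \emph{cells} of two \emph{kinds}, each containing at most three \emph{groups}.
\begin{itemize}
\item A variable $x$ has two \emph{variable cells} $D_x^1$ and $D_x^2$, called \emph{mates}. The cell $D_x^j$ contains an \emph{inner} group $I_x^j$ and an \emph{outer} group $O_x^j$.
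\item A clause has one \emph{clause cell}, with one group for each of its literals.
\end{itemize}
Some pairs of groups are \emph{linked}.
The group $I_x^1$ is linked to $I_x^2$.
The groups of the first positive, the second positive and the negative occurrence of $x$, when they exist, are linked to $I_x^1$, $O_x^2$ and $O_x^1$ respectively; see Figure~\ref{fig:gadget}.
Thus every group is linked to at most one group of the other kind, and only inner groups are linked to a group of their own kind.

A \emph{selection} is a choice of one group from each cell such that no two chosen groups are linked.
The next fact is a variant of the usual encoding of satisfiability by independent sets~\cite{Karp}.

\begin{fact}\label{fact:selection}
A selection can be computed in polynomial time from a satisfying assignment, and conversely.
\end{fact}
\begin{proof}
Given a satisfying assignment, choose $O_x^1$ and $I_x^2$ if $x$ is true, choose $I_x^1$ and $O_x^2$ if $x$ is false, and choose the group of a true literal in each clause cell.
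No two of these groups are linked.

Given a selection, let $x$ be true if and only if $O_x^1$ is chosen.
If the negative occurrence of $x$ is chosen, then $O_x^1$ is not, so $x$ is false.
If the first positive occurrence is chosen, then $I_x^1$ is not, so $x$ is true.
If the second positive occurrence is chosen, then $O_x^2$ is not, so $I_x^2$ is chosen, $I_x^1$ is not, and again $x$ is true.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[grp/.style={draw,circle,minimum size=9mm,inner sep=0pt},
                    fil/.style={draw,rectangle,minimum height=7mm}]
\node[fil] (f1) at (-4.2,0) {fillers};
\node[grp] (o1) at (-2.6,0) {$O_x^1$};
\node[grp] (i1) at (-1.1,0) {$I_x^1$};
\node[grp] (i2) at (1.1,0) {$I_x^2$};
\node[grp] (o2) at (2.6,0) {$O_x^2$};
\node[fil] (f2) at (4.2,0) {fillers};
\draw[rounded corners] (-5.1,-0.7) rectangle (-0.4,0.7);
\draw[rounded corners] (0.4,-0.7) rectangle (5.1,0.7);
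\node at (-5.6,0) {$D_x^1$};
\node at (5.6,0) {$D_x^2$};
\node[grp] (p) at (0,1.9) {$P$};
\node[grp] (c0) at (-2.6,-1.8) {$\neg x$};
\node[grp] (c1) at (-1.1,-1.8) {$x$};
\node[grp] (c2) at (2.6,-1.8) {$x$};
\draw[very thick] (i1)--(i2) (o1)--(c0) (i1)--(c1) (o2)--(c2);
\draw[dashed] (p)--(f1.north) (p)--(f2.north);
\end{tikzpicture}
\caption{The two cells of a variable $x$. Thick lines are links, and the three groups at the bottom lie in clause cells. The dashed lines join $P$ to the fillers, as in Definition~\ref{def:block}.}
\label{fig:gadget}
\end{figure}

\subsubsection{Blocks}

Put
\[
h=\Bigl\lfloor\frac{k}{2\cdot10^5N^4}\Bigr\rfloor,\qquad K=k-h,\qquad s=\Bigl\lfloor\frac K{40N}\Bigr\rfloor,\qquad M=200hN^2 .
\]
Since $k\ge10^7N^5$, we have $h\ge1$ and $K\ge120000\,hN^4$, and
\begin{equation}\label{eq:params}
h\ge\frac{k}{4\cdot10^5N^4},\qquad s\ge3000\,hN^3,\qquad 40Ns\le K\le50N(s-1).
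\end{equation}
The algorithm will first find \emph{anchors} $a_1,\ldots,a_K$ of distinct colors, and we name their colors $1,\ldots,K$.
There are then at most $h$ further colors.
Let $Q=\{1,\ldots,s\}$.

\begin{defn}\label{def:block}
A \emph{block} consists of a set $P$ of $s$ vertices and a set of $K$ vertices for each cell, all disjoint.
Inside the cells, each outer group is a set of $8s$ vertices and every other group is a set of $4s$ vertices, again all disjoint.
Vertices in groups are \emph{candidates}, and the remaining vertices of the cells are \emph{fillers}.

The \emph{frame} of the block is the following graph.
The set $P$ and each cell are cliques.
Every filler of a variable cell is joined to all of $P$.
Every filler of a clause cell is joined to $a_1,\ldots,a_s$.
\end{defn}

A cell has between $4s$ and $12s$ candidates.
The groups linked to any one group contain at most $8s$ vertices in total.

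\subsection{The opening and the endgame}

For each block, let $H$ be the graph on its vertices formed by the pairs answered ``no'' in Steps~1 and~2 below.
After Step~2, all vertices of the block are \emph{pending}, and each has a \emph{list} $L(v)\subseteq[K]$.
Initially $L(v)=[K]\setminus Q$ for fillers of clause cells, and $L(v)=[K]$ for all other vertices.
We use two operations.
\begin{itemize}
\item To \emph{test} a pending vertex $v$ for a color $c\in L(v)$, query $\alpha(v,a_c)$.
If the answer is ``no'', delete $c$ from $L(v)$.
If it is ``yes'', then $v$ is \emph{matched} to $c$ and stops being pending, and $c$ is deleted from the lists of its pending neighbors in $H$.
\item To \emph{classify} a pending vertex $v$, test it for the colors of $L(v)$ until it is matched or its list is empty.
In the latter case $v$ is a \emph{stray}, and it stops being pending.
\end{itemize}
A color is absent from $L(v)$ only if $v$ cannot have that color.
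In particular, the color of a stray lies outside $[K]$.

\begin{algo}[The opening]
Run the representative algorithm until it has $K$ representatives, and take these as the anchors.
Then build blocks by repeating Steps~1--3 for as long as unused vertices remain.
\begin{itemize}
\item \textbf{Step 1. The frame.}
Fill the positions of a block one at a time, starting with $P$, and taking the fillers of each cell before its candidates.
To fill a position, query an unused vertex against the frame neighbors of the position that are already present, including anchors.
At the first ``yes'', \emph{discard} the vertex and try another one.

\item \textbf{Step 2. The links.}
Go through all pairs $u,v$ of candidates from linked groups, and query $\alpha(u,v)$ unless $u$ or $v$ is already a twin.
If the answer is ``yes'', then $u$ and $v$ become \emph{twins}.
Stop early if $M$ pairs of twins have been found.
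Let $m\le M$ be the number of pairs of twins.

\item \textbf{Step 3. The colors of $P$.}
Classify the vertices of $P$ one at a time.
If $m<M$, test the colors of $Q$ last.
If $m=M$, test them first.
Let $S$ be the set of colors matched to vertices of $P$, and put $b=|S\cap Q|$.
\end{itemize}
The answers are \emph{revealing} if some block has $m<M$ and $b>hN+m$.
\end{algo}

The vertices may run out during Step~1, leaving one \emph{unfinished} block, which is not counted as a block in what follows.
If they run out before $K$ anchors are found, then the partition is already known after at most $Kn$ queries, and we declare the answers not revealing.

The \emph{special colors} of a cell are the colors in $S$ for a variable cell, and the colors in $Q$ for a clause cell.
Because of the frame, no filler has a special color of its own cell.

\begin{algo}[The endgame]
Compute a selection by Fact~\ref{fact:selection}, and call its groups the \emph{targets}.
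Apply Steps~4--6 to each block.
\begin{itemize}
\item \textbf{Step 4. Special colors.}
Take the cells one at a time, beginning with those whose target is an inner group.
In a cell $D$, \emph{process} each special color $c$ of $D$ in turn, as follows.
Test for $c$ the pending candidates of $D$ that have $c$ in their lists, leaving those in the target for last, until one is matched or none remains.

\item \textbf{Step 5. The other candidates.}
Classify the pending candidates one at a time, testing old colors first.
A color is \emph{old} if it lies in $S\cup Q$ or has already been matched to a candidate of the block.

\item \textbf{Step 6. Fillers.}
Classify the fillers one at a time.
\end{itemize}
Next, run the representative algorithm on the set of all strays.
Finally, continue the representative algorithm on the unfinished block, using the anchors and the representatives of the strays.
\end{algo}

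Every discarded vertex is known to share the color of an anchor or of a vertex that was kept.
So the endgame learns the partition, regardless of the number of colors and of whether the answers were revealing.
Both procedures run in polynomial time.

\subsection{Proof of Theorem~\ref{thm:reduction}}

Fix a partition into at most $k$ colors that is consistent with the answers.
The vertices of a cell have $K=k-h$ distinct colors.
Hence \emph{at most $h$ colors are missing from any cell}.
Likewise, \emph{each cell, and also $P$, contains at most $h$ strays}.

\subsubsection{Revealing answers}

Consider a block with $m<M$ and $b>hN+m$.
At most $hN$ colors are missing from some cell, and at most $m$ colors appear on twins.
So some color $c\in S\cap Q$ appears in every cell and on no twin.
As $c$ is special for every cell, it appears on a candidate of every cell.

Step~2 was not stopped early.
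If two of these candidates lay in linked groups, they would have been queried and would have become twins.
Their groups therefore form a selection, and Fact~\ref{fact:selection} gives part~(i).

\subsubsection{Counting the queries of one block}

Fix a block.
Let $q$ be the number of queries made for it so far, excluding those made for discarded vertices, and let $U$ be its set of pending vertices.
From the end of Step~2 onwards we track
\[
\Pi=q+\sum_{v\in U}|L(v)|-|E(H[U])|-K|V(H)|.
\]
Each ``no'' counted by $q$ in Steps~1 and~2 corresponds either to an edge of $H$ or to a color missing from an initial list.
So $\Pi=m$ after Step~2.
After Step~6 we have $\Pi=q-K|V(H)|$.

Call the change in $\Pi$ caused by an event its \emph{cost}.
A test answered ``no'' has cost $0$.
Declaring $v$ a stray costs the number of pending neighbors of $v$.
Matching $v$ to $c$ costs
\begin{equation}\label{eq:cost}
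1-|L(v)|+w,
\end{equation}
where $w$ is the number of pending neighbors of $v$ whose lists do not contain $c$.
Indeed, for every other pending neighbor, the deleted edge and the deleted list entry cancel.
Here and below, lists are taken just before the match.

\begin{clm}\label{clm:step3}
Step~3 costs at most $hKN-\Gamma$, where
\[
\Gamma=\begin{cases}(s-b)(s-b-h),&\text{if }m<M,\\ b(K-2s),&\text{if }m=M.\end{cases}
\]
\end{clm}
\begin{proof}
There are at most $h$ strays in $P$, and each has degree at most $s+N(K-4s)\le KN$.
When $v\in P$ is matched, its pending neighbors have lost only the colors of earlier vertices of $P$.
Hence $w=0$, and the cost is $1-|L(v)|\le0$.

If $m<M$, at least $s-b-h$ vertices of $P$ are matched outside $Q$.
Each of them still has all of $Q\setminus S$ in its list, so it costs at most $-(s-b)$.
If $m=M$, each of the $b$ vertices matched inside $Q$ still has all of $[K]\setminus(S\cup Q)$ in its list, so it costs at most $-(K-2s)$.
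\end{proof}

The next claim is where the selection is used.
Let $f$ be the number of vertices matched in Step~4 that lie outside the targets.

\begin{clm}\label{clm:step4}
Step~4 costs at most $hsN+11sbN-sf$.
\end{clm}
\begin{proof}
Suppose that $v$ is matched to $c$ in a cell $D$, after $i$ other colors have been processed in $D$.
Call the neighbors of $v$ outside $D$ its \emph{link neighbors}; they all lie in groups linked to the group of $v$.
Define the following numbers:
\begin{itemize}
\item $d$ counts the link neighbors of $v$ that are already matched;
\item $w'$ counts the pending link neighbors of $v$ whose lists do not contain $c$;
\item $u$ counts the pending vertices of $D\setminus\{v\}$ whose lists contain $c$.
\end{itemize}
Each of the $i$ earlier colors produced a match in $D$ unless it is missing from $D$.
So $D$ has at most $K-i+h$ pending vertices, and $w\le(K-i+h-1-u)+w'$.
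The list of $v$ has lost only those $i$ colors and colors of matched link neighbors, so $|L(v)|\ge K-i-d$.
By~\eqref{eq:cost}, the match costs at most
\begin{equation}\label{eq:step4}
h+d+w'-u .
\end{equation}

We now bound $w'-u$, assuming first that $c\notin S\cap Q$.
Then $c$ is processed only in cells of the same kind as $D$.
A candidate can lose $c$ in only two ways: while $c$ is processed in its own cell, or through a match to $c$ in a group linked to its own.
No vertex of $D$ has been matched to $c$ before $v$.
This has three consequences.
\begin{itemize}
\item[(a)] A pending link neighbor of $v$ in a cell of the other kind still has $c$.
The reason is that the group of $v$ is the only group of the same kind as $D$ to which its group is linked.
\item[(b)] If the target of $D$ is inner, then the target of its mate is outer, so the mate is treated after $D$.
All pending vertices in the inner group of the mate therefore still have $c$.
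\item[(c)] If $v$ is outside the target of $D$, then all pending vertices of that target still have $c$.
They have not yet been tested for $c$.
If the target is linked to a group of its own kind, then it is inner, and that group lies in a cell treated after $D$.
\end{itemize}
If $v$ lies in the target, then $w'=0$ by (a) and (b), and so $w'-u\le0$.
Suppose that $v$ lies outside the target, and note that at most $s$ vertices of any cell are matched in Step~4.
If $v$ is in an inner group, then $w'\le4s$ by (a).
The target is then outer, so $u\ge7s$ by (c).
Otherwise $w'=0$ by (a), and $u\ge3s$ by (c).
In both cases $w'-u\le-3s$.

For $c\in S\cap Q$ we use the trivial bound $w'-u\le8s$, which exceeds the bounds above by at most $11s$.
There are at most $bN$ matches to such colors.
Summing over all matches of Step~4 gives
\[
\sum(w'-u)\le11sbN-3sf .
\]

The sum of the numbers $d$ counts the edges between linked groups with both ends matched in Step~4.
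No two targets are linked, so every such edge has an end outside the targets.
That end has at most $2s$ matched link neighbors, because its group is linked to at most two others.
Hence $\sum d\le2sf$.
There are at most $sN$ matches in total, and the claim follows by summing~\eqref{eq:step4}.
\end{proof}

Let $g$ be the number of vertices matched to old colors in Step~5.

\begin{clm}\label{clm:step56}
Steps~5 and~6 together cost at most $2hKN-sg$.
\end{clm}
\begin{proof}
The cells contain at most $hN$ strays, each of degree at most $K+8s\le2K$.

Suppose that a candidate $v$ of a cell $D$ is matched to $c$ in Step~5.
When the classification of $v$ begins, every color of $[K]$ that is not old lies in the list of every pending vertex.
So if $c$ is not old, then $w=0$ and the cost is at most $0$.

Now let $c$ be old.
There are at most $2s+12sN\le14sN$ old colors and they are tested first, so $|L(v)|\ge1+K-14sN$.
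A filler of $D$ has lost only the special colors of $D$ and the colors already matched in $D$.
After Step~4, none of these is in $L(v)$, so every filler of $D$ still has $c$.
Thus $w$ counts only candidates, and $w\le12s+8s$.
By~\eqref{eq:params}, the cost is at most $20s+14sN-K\le-s$.

In Step~6, the pending neighbors of a filler are the other pending fillers of its cell.
Whenever a classification begins, these all have the same list as the filler itself.
Every match therefore has $w=0$ and costs at most $0$.
\end{proof}

The adversary also pays for answering ``yes'' in Step~2.

\begin{clm}\label{clm:twins}
We have $f+g\ge m-hN$.
\end{clm}
\begin{proof}
The $m$ pairs of twins are disjoint, and at most $hN$ of them contain a stray.
In any other pair, both vertices are matched to the same color.
If both are matched in Step~4, then one of them is outside the targets, since their groups are linked.
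Otherwise the later of the two is matched in Step~5, to a color that is old by then.
\end{proof}

\subsubsection{Completing the count}

A block has at most $h(N+1)$ strays, and each needs at most $h$ queries in the final run of the representative algorithm.
Let $X$ be the total number of queries made for the block, including these, minus $K|V(H)|$.
Claims~\ref{clm:step3}--\ref{clm:twins} give
\[
X\le m+(hKN-\Gamma)+(hsN+11sbN)+2hKN-s(m-hN)+2h^2N .
\]
By~\eqref{eq:params} we have $2hsN+2h^2N\le hKN$ and $4hKN\le M(s-1)$.
Therefore
\[
X\le(M-m)(s-1)+11sbN-\Gamma .
\]
Suppose that the answers are not revealing.
\begin{itemize}
\item \textbf{Case 1. $m=M$.}
Then $X\le b(11sN+2s-K)\le0$.

\item \textbf{Case 2. $m<M$.}
Then $b\le hN+m\le201hN^2$, and $\Gamma\ge s^2-s(2b+h)$.
By~\eqref{eq:params},
\[
X\le s\,(M+11bN+2b+h-s)\le s\,(2814\,hN^3-s)\le0 .
\]
\end{itemize}
So every block takes at most $K$ queries per vertex on average.

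Every vertex handled during the search for anchors takes fewer than $K$ queries.
In Step~1, every position has fewer than $K$ frame neighbors already present; for a filler there are at most $(K-4s)+s$.
So every discarded vertex also takes fewer than $K$ queries.
The unfinished block has at most $2kN$ vertices, each of which takes at most $K$ queries in Step~1 and at most $k$ at the end.
Using~\eqref{eq:params} and $n\ge10^7N^5k$, the total is at most
\[
(k-h)n+2k^2N\le\Bigl(1-\frac{1}{4\cdot10^5N^4}+\frac{2}{10^7N^4}\Bigr)kn\le\Bigl(1-\frac1{10^6N^4}\Bigr)kn .
\]
This proves part~(ii), and with it Theorem~\ref{thm:reduction}.
\hfill$\Box$

\subsection{Consequences for efficient adversaries}

Let $n^\eps\le k\le n^{1-\eps}$.
Whenever
\begin{equation}\label{eq:large}
n^{\eps^2}\ge10^7N^5,
\end{equation}
Theorem~\ref{thm:reduction} applies.
Moreover $k^\eps\ge10^6N^4$, so the bound in part~(ii) is at most $(k-k^{1-\eps})n$.

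\subsubsection{Proof of Theorem~\ref{thm:np}}

Given a restricted formula $\varphi$ of large size $N$, choose $n=N^{O(1)}$ satisfying~\eqref{eq:large}.
Run the opening against the adversary, and accept if and only if the answers are revealing.
This takes polynomial time and needs no satisfying assignment.

If $\varphi$ is unsatisfiable, we never accept, by part~(i).
If $\varphi$ is satisfiable, the opening followed by the endgame is a correct learning algorithm.
By part~(ii), it makes more than $(k-k^{1-\eps})n$ queries only when the answers in the opening are revealing.
So with a deterministic adversary we accept, and Fact~\ref{fact:sat} gives $\mathsf{P}=\mathsf{NP}$.
With a randomized adversary we accept with probability at least $1/\poly(n)$, and repetition gives $\mathsf{RP}=\mathsf{NP}$.
\hfill$\Box$

\begin{rmk}
Theorem~\ref{thm:np} remains true if the adversary is handed the source code of the algorithm it plays against.
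Let the algorithm find its satisfying assignment by exhaustive search after the opening.
Its code can then be written down from $\varphi$ in polynomial time.
\end{rmk}

\subsubsection{Proof of Theorem~\ref{thm:eth}}

By the sparsification lemma~\cite{IPZ}, ETH implies that satisfiability of 3-CNF formulas with $r$ clauses cannot be decided in time $2^{o(r)}$.
Repeat the previous argument with $n=2^{\lceil N^{0.9}\rceil}$.
For large $N$, condition~\eqref{eq:large} holds and $(\log_2n)^{-5}\le N^{-4.5}\le10^{-6}N^{-4}$.
An adversary forcing more than $(1-(\log_2n)^{-5})kn$ queries would therefore decide $\varphi$ in time $\poly(n)=2^{O(N^{0.9})}$.
By Fact~\ref{fact:sat}, this contradicts ETH.
\hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:owf}}

Let $F$ be a one-way function.
For a string $y$ and a length $\lambda$, the Cook--Levin reduction and Fact~\ref{fact:sat} give a restricted formula $\varphi_y$ of size $\lambda^{O(1)}$.
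Its satisfying assignments can be converted efficiently to and from preimages of $y$ in $\{0,1\}^\lambda$.
Let $\lambda=\lfloor n^{1/t}\rfloor$, where the integer constant $t$ is chosen so that~\eqref{eq:large} holds for large $n$.

The algorithm picks a uniformly random $z\in\{0,1\}^\lambda$ and runs the opening for $\varphi_{F(z)}$.
It then runs the endgame with the assignment obtained from $z$.
It always learns the partition, and it exceeds $(k-k^{1-\eps})n$ queries only if the answers are revealing.

Suppose that an efficient adversary gives revealing answers with probability at least $1/\poly(n)$ for infinitely many $n$.
Given $\lambda$ and $y=F(z)$, try each of the polynomially many $n$ with $\lfloor n^{1/t}\rfloor=\lambda$.
Run the opening for $\varphi_y$ against the adversary, and then query all pairs of vertices to obtain a consistent partition.
If the answers are revealing, part~(i) yields a preimage of $y$.
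This inverts $F$ with probability at least $1/\poly(\lambda)$ for infinitely many $\lambda$, a contradiction.
\hfill$\Box$

\section{A randomized polynomial-time adversary}\label{sec:positive}

The adversaries in~\cite{DGJ} and in the appendix of~\cite{LM} answer ``no'' for as long as a queried vertex has small degree.
We use the same rule, but give each vertex a random color when its degree reaches the threshold.
The algorithm then has to pay a second time in order to discover these colors.

\subsection{Proof of Theorem~\ref{thm:positive}}

Let $\theta=1-e^{-2}$, $\Delta=\lfloor\theta k\rfloor$ and $n'=n-k$.
The adversary gives the colors $1,\ldots,k$ to $k$ fixed vertices and leaves the other $n'$ uncolored.
It answers a repeated query as it did before, and otherwise acts as follows.
\begin{itemize}
\item If both queried vertices are colored, it answers according to their colors.
\item If at least one of them is uncolored, it answers ``no''.
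\item As soon as an uncolored vertex $v$ has been compared with $\Delta$ vertices, it is colored; if two vertices reach this point together, they are colored one after the other.
Let $d_v$ be the number of these $\Delta$ vertices that are already colored.
The color of $v$ is chosen uniformly among the colors not used on them, of which there are at least $k-d_v$.
\end{itemize}
An uncolored vertex has been compared with at most $k-2$ vertices.
So the partial coloring can be extended greedily, with at least two choices at each step.
The answers are therefore consistent with a partition into exactly $k$ components.
Because of the $k$ fixed vertices, different colorings give different partitions.
Hence a correct algorithm cannot stop while some vertex is uncolored, and when it stops the answers determine the coloring.

Fix the algorithm and its random choices.
We may assume that it never repeats a query and never queries two vertices joined by a path of earlier ``yes'' answers, since such queries do not affect the adversary.
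It then receives at most $n'$ answers ``yes''.

Let $q_1$ be the number of queries with an uncolored end, and let $q_2$ be the number of other queries.
Charging each query of the first type to the end that is colored later, we obtain
\[
q_1=\sum_v d_v .
\]
Also $q_1\ge\Delta n'/2$, since each of $n'$ vertices takes part in $\Delta$ queries of this type.

The answers to the queries of the second type determine the whole run, including the numbers $d_v$ and the final coloring.
A given run $\rho$ occurs only if every random choice of the adversary agrees with that coloring.
By concavity, $\ln(1-d/k)\ge-2d/(\theta k)$ for $0\le d\le\theta k$.
Hence
\[
\Pr[\rho]\le\prod_v\frac1{k-d_v}\le k^{-n'}\exp\Bigl(\frac{2q_1(\rho)}{\theta k}\Bigr).
\]

Put $\tau=e^2/k$ and $p=1-e^{-\tau}$, so that $kp=e^2-o(1)$.
The sequences of answers of the second type in complete runs form a prefix-free set.
Giving each ``yes'' weight $p$ and each ``no'' weight $1-p$, Kraft's inequality yields
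\[
\sum_\rho p^{n'}e^{-\tau q_2(\rho)}\le1 .
\]
We combine the last two displays, using $e^2>2/\theta$ and $q_1\ge\Delta n'/2$:
\[
\mathbb E\bigl[e^{-\tau(q_1+q_2)}\bigr]
\le(kp)^{-n'}\exp\Bigl(-\Bigl(e^2-\frac2\theta\Bigr)\frac{\Delta n'}{2k}\Bigr)
=\exp\Bigl(-\Bigl(\frac{e^2+1}2-o(1)\Bigr)n'\Bigr).
\]
For every fixed $\delta>0$, Markov's inequality now gives
\[
\Pr\Bigl[q_1+q_2\le\Bigl(\frac12+\frac1{2e^2}-\delta\Bigr)kn'\Bigr]\le\exp\bigl(-(e^2\delta-o(1))n'\bigr)=o(1),
\]
which proves the theorem.
\hfill$\Box$

\section{Conclusion and future work}\label{sec:conclusion}

Unless $\mathsf{P}=\mathsf{NP}$, the exact query complexity of learning a partition cannot be enforced in polynomial time, even with an allowance of $k^{1-\eps}$ queries per vertex.
On the other hand, an efficient randomized adversary can enforce more than half of it.

Our results do not determine the leading constant.
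Can an efficient adversary force $(1-o(1))kn$ queries, or is a constant fraction always lost?
We also do not know whether a deterministic efficient adversary can beat the factor $\frac12$ for large $k$.

Finally, our reduction needs $k$ to grow with the size of the formula.
It remains open whether the exact bound can be forced in polynomial time for every fixed $k$.

\end{document}
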